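# HomM Does Not Accelerate: Sharp Settling Time of Element-Wise Homogeneous Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

The homogeneous momentum optimizer HomM reaches a minimizer in finite time by scaling each coordinate with a power $\alpha\in(-1,0)$ of its own gradient–momentum norm. We ask whether momentum still accelerates once every coordinate runs on such a private clock. In every sufficiently large fixed dimension, we determine the worst-case settling time on smooth $\mu$-strongly convex objectives up to constants, uniformly over mixing parameters bounded away from zero. The best tuning gives order $\mu^{-(2+\alpha)/2}$, the same as without momentum. The classical accelerated tuning gives order $\mu^{-(3+\alpha)/2}$, although it gives $\mu^{-1/2}$ when all coordinates share one norm. The lower bound comes from self-sustained oscillations that the element-wise scaling turns into a force opposing descent. Along these trajectories, less damping makes descent slower. Non-acceleration persists when the momentum is initialized at zero.

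## 1 Introduction

Continuous-time optimization offers two ways to improve on gradient flow. Momentum reduces the time scale on $\mu$-strongly convex objectives from $\mu^{-1}$ to $\mu^{-1/2}$ (see, e.g., Polyak (1964), Wilson et al. (2016)). State-dependent scaling replaces asymptotic convergence by arrival in finite time (see, e.g., Bhat & Bernstein (2000), Romero & Benosman (2020)).

The optimizer HomM [HomM] combines them by scaling the position and momentum equations of each coordinate with the same factor. Its Lyapunov analysis gives a settling time $O(1/\mu)$ for fixed mixing parameters below one. Zhou et al. (2026) prove finite-time stability for the variant with one norm shared by all coordinates. Shi (2026) studies other finite-time inertial flows and shows that inertia improves the condition-number exponent along a slow eigendirection of a quadratic. These works do not give a worst-case lower bound for element-wise scaling.

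Non-acceleration is known for the *discrete* heavy-ball method, through cycles (Goujaud et al. (2023)) and self-similar spirals (Pasechnyuk-Vilensky & Takáč (2026a;b)). That failure comes from discretization. For the heavy-ball flow, spirals change only the constant in the accelerated rate (Pasechnyuk-Vilensky & Takáč (2026b)). It is also known that normalization can cancel the mean of a skewed gradient sequence supplied by noise or an adversary (Reddi et al. (2018), Karimireddy et al. (2019)). We show that HomM can generate such a signal by itself, in continuous time, on one strongly convex function.

Our contributions are: **1)** *Sharp settling time:* We prove matching upper and lower bounds in the strong convexity constant, both mixing parameters and the initial energy. They separate HomM polynomially from its shared-norm variant. **2)** *A mechanism for non-acceleration:* We construct oscillations that hold the optimizer on a slope. They let it descend only fast enough to replace the energy they dissipate.

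Section 2 recalls the tools, and Section 3 formulates the question. Section 4 states the results. Section 5 explains the mechanism and compares the flows. The proofs are in the Appendix.

## 2 Preliminaries

**Notation:** A dot denotes the Euclidean inner product, $\|\cdot\|$ its norm, and $\langle\cdot\rangle$ a time average. The class $\mathcal F_{\mu,L}(\mathbb R^n)$ consists of the $\mu$-strongly convex functions with $L$-Lipschitz gradient, translated so that the minimizer and the minimum are $0$.

**Definition 1.** *The settling time $T$ of a solution is the first time after which it stays at the origin, or $\infty$ if there is no such time.*

We will construct trajectories first and recover objectives from them. For a family of triples $(x_j,g_j,f_j)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$, possibly infinite, put $B_{jk}=f_k-f_j-g_j\cdot(x_k-x_j)$.

**Theorem 1** (Azagra et al. (2018); for finite families, Taylor et al. (2017))**.** *If $B_{jk}\ge\frac1{2L}\|g_j-g_k\|^2$ for all $j,k$, then some convex function with $L$-Lipschitz gradient satisfies $f(x_j)=f_j$ and $\nabla f(x_j)=g_j$ for all $j$.*

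Define the *margin* of an ordered pair by
$$\mathcal M_{jk}=B_{jk}-\tfrac2L\|g_j-g_k\|^2-2\mu\|x_j-x_k\|^2.$$
Margins add when blocks of coordinates are concatenated and their values are summed.

**Corollary 1.** *Let $\mu\le L/64$. A family with nonnegative margins that contains $(0,0,0)$ is interpolated by a function in $\mathcal F_{\mu,L}$. Triples sampled from a function in $\mathcal F_{8\mu,L/8}$ have nonnegative margins.*

For the first claim, subtract $\frac\mu2\|x\|^2$ and apply Theorem 1 with constant $L-\mu$. For the second, average the inequalities $B_{jk}\ge\frac4L\|g_j-g_k\|^2$ and $B_{jk}\ge4\mu\|x_j-x_k\|^2$.

## 3 Continuous-Time HomM and Its Clocks

Write $q=-\alpha\in(0,1)$, $g=\nabla f(\theta)$ and $r_i=(g_i^2+v_i^2)^{1/2}$. The HomM flow is
$$
\begin{aligned}
\dot\theta_i&=r_i^{-q}\big(-(1-\beta)g_i+\beta v_i\big),\\
\dot v_i&=-\kappa\, r_i^{-q}\big(\gamma g_i+(1-\gamma)v_i\big),
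\end{aligned}\qquad i=1,\dots,n,\tag{1}
$$
with both right-hand sides equal to zero when $r_i=0$. Its Lyapunov function from [HomM] is the energy
$$E=f(\theta)+\frac{\beta}{2\gamma\kappa}\|v\|^2.$$

**Private and shared clocks.** The factor $r_i^{-q}$ is the speed of the clock of coordinate $i$. The *shared-norm flow* of Zhou et al. (2026) replaces every $r_i$ by $\|z\|$, where $z=(g,v)$. Since $r_i\le\|z\|$, every private clock is at least as fast as the shared clock at the same state.

**Normalization.** Continuous-time rates are meaningful only when the unit of time is fixed (see Muehlebach & Jordan (2020)). We therefore fix $q$, $\kappa$, $L$ and an arbitrary $\rho\in(0,\frac12]$. The tuning $(\beta,\gamma)\in[\rho,1]^2$ may depend on $\mu$. Its *total damping* is
$$\varepsilon=(1-\beta)+(1-\gamma).$$
Constants in $\lesssim$, $\asymp$, $O(\cdot)$ and generic constants $C$ depend only on $q,\kappa,L,\rho$. In the upper bound of Theorem 2 they may also depend on $n$.

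**Worst-case settling time.** Let $\mathcal T_n(\mu,\beta,\gamma,\Delta)$ be the supremum of $T$ over $f\in\mathcal F_{\mu,L}(\mathbb R^n)$ and all solutions of (1) with $E(0)\le\Delta$. If $\varepsilon=0$, energy is conserved and $\mathcal T_n=\infty$.

## 4 Settling Time of Continuous-Time HomM

Our main result determines $\mathcal T_n$.

**Theorem 2.** *There are $n_0$ and $\mu_0>0$, depending only on $q,\kappa,L,\rho$, with the following property. For $n\ge n_0$, $0<\mu\le\mu_0$, $\Delta>0$ and $(\beta,\gamma)\in[\rho,1]^2\setminus\{(1,1)\}$,*
$$
\mathcal T_n(\mu,\beta,\gamma,\Delta)\asymp\Delta^{q/2}\left(\frac1{(2-\beta-\gamma)\,\mu^{1-q/2}}+\frac1{(1-\gamma)+(1-\beta)\mu}\right).\tag{2}
$$
*The lower bound is attained at initial states with a unique solution. In particular, the best tuning in $[\rho,1]^2$ has settling time of order $\Delta^{q/2}\mu^{-(1-q/2)}$.*

The proof is in Appendices A.2 and A.4. The second term of (2) is already present for scalar quadratics. The first term is the one that rules out acceleration.

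Optimizers are usually started from rest, and this does not restore acceleration.

**Theorem 3.** *For $\mu,\beta,\gamma,\Delta$ as in Theorem 2, there are a dimension $n$, a function $f\in\mathcal F_{\mu,L}(\mathbb R^n)$ and a point $\theta_0$ with $f(\theta_0)=\Delta$ such that every solution of (1) from $(\theta_0,0)$ has*
$$T\gtrsim\Delta^{q/2}\,\mu^{-(1-q/2)}\,\varepsilon^{-\min\{1-q,\,1/2\}}.$$
*If $\beta\le1-\rho$, one may take $n=n_0+1$.*

The proof is in Appendix A.5. For comparison, the classical Lyapunov argument and a change of time give the following bound (Appendix A.6).

**Proposition 1.** *Let $\mu\le\mu_0$, $\beta\in[\rho,1]$ and $\gamma=1-\sqrt\mu$. On every $f\in\mathcal F_{\mu,L}$, the shared-norm flow has $T\lesssim E(0)^{q/2}\mu^{-1/2}$. The same bound holds for HomM when $f$ is a sum of functions of single coordinates.*

## 5 Scaling and the Loss of Acceleration

Table 1 compares the flows. Its first row follows from $\dot f\le-(2\mu f)^{1-q/2}$, which is an equality for $f=\mu\theta^2/2$.

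Table 1: Worst-case settling time for unit initial energy.

| Flow | Order | At $\alpha=-\frac12$ |
|---|---|---|
| No momentum, $\dot\theta_i=-\lvert g_i\rvert^{-q}g_i$ | $\mu^{-(2-q)/2}$ | $\mu^{-3/4}$ |
| Shared norm, $\beta=1$, $\gamma=1-\sqrt\mu$ | $O(\mu^{-1/2})$ | $O(\mu^{-1/2})$ |
| HomM, $\beta=1$, $\gamma=1-\sqrt\mu$ | $\mu^{-(3-q)/2}$ | $\mu^{-5/4}$ |
| HomM, best tuning in $[\rho,1]^2$ | $\mu^{-(2-q)/2}$ | $\mu^{-3/4}$ |

**Private clocks can cancel a slope.** Suppose $\gamma=1$ and the motion is periodic. With a shared clock, $\langle\|z\|^{-q}g\rangle=0$, so the gradients cannot all lie in an open half-space. With private clocks, only $\langle r_i^{-q}g_i\rangle=0$ is required. A short, large positive pulse of $g_i$ is discounted more than a long, small negative one. If the coordinates take turns receiving the pulse, $\sum_i g_i$ can remain a positive constant while no momentum accumulates.

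**From a signal to a convex objective.** We call such a group of coordinates an *engine*. Its slow descent supplies the energy lost to damping. The engine's signal need not be the gradient of a convex function, so we add a *flywheel* made of many small oscillators. The flywheel contributes a large interpolation margin and dissipates almost nothing. Together they form a solution that shrinks self-similarly at a rate of order $\varepsilon\mu$ (Proposition 2 in Appendix A.3).

**The undamped limit.** At $\varepsilon=0$, the same construction gives a periodic orbit of diameter $O(1)$ at distance of order $1/\mu$ from the minimizer. The optimizer oscillates in place on the slope.

## 6 Conclusion

Element-wise homogeneous scaling preserves the energy decay of momentum dynamics but removes their worst-case acceleration, for every $\alpha\in(-1,0)$. A shared norm retains both acceleration and finite-time convergence.

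These results concern the flow with fixed $\kappa$. They do not cover its discretization, or tunings in which $\beta$ or $\gamma$ tends to zero with $\mu$. The hard objectives depend on the tuning, and we have not estimated $n_0$. Whether coupled quadratics already prevent acceleration remains open.

## References

- [HomM] *HomM: Homogeneous Momentum Optimizer with Finite-Time Convergence.* Manuscript.
- D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 2018.
- S. P. Bhat, D. S. Bernstein. Finite-time stability of continuous autonomous systems. *SIAM J. Control Optim.*, 2000.
- B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
- S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.
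- M. Muehlebach, M. I. Jordan. Continuous-time lower bounds for gradient-based algorithms. arXiv:2002.03546, 2020.
- D. Pasechnyuk-Vilensky, M. Takáč. Two answers on heavy-ball dynamics. arXiv:2610.09912, 2026a.
- D. Pasechnyuk-Vilensky, M. Takáč. Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584, 2026b.
- B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.
- S. J. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- O. Romero, M. Benosman. Finite-time convergence in continuous-time optimization. *ICML*, 2020.
- X. Shi. Finite-time stabilization of inertial optimization dynamics via nonlinear feedback. arXiv:2612.00819, 2026.
- A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.
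- A. C. Wilson, B. Recht, M. I. Jordan. A Lyapunov analysis of momentum methods in optimization. arXiv:1611.02635, 2016.
- Y. Zhou, M. Li, M. Nagahara. Finite-time optimization via scaled gradient-momentum flows. arXiv:2604.12751, 2026.

## A Appendix

### A.1 Conventions

Put $a=1-\beta$, $b=\beta$, $d=\kappa(1-\gamma)$ and $c=\kappa-d$. Then $b\asymp c\asymp1$ and $a+d\asymp\varepsilon$. Define $\phi(g,v)=r^{-q}g$ and $\psi(g,v)=r^{-q}v$, acting coordinate-wise. System (1) becomes
$$\dot\theta=b\psi-a\phi,\qquad\dot v=-c\phi-d\psi.$$
Let $D_g=g\cdot\phi$ and $D_v=v\cdot\psi$. Since $g\cdot\psi=v\cdot\phi$,
$$\dot E=-aD_g-\frac{bd}cD_v,\qquad D_g+D_v=\sum_i r_i^{2-q}\ge\|z\|^{2-q}.\tag{3}$$
The vector field is continuous and $E$ is proper, so solutions exist for all $t\ge0$.

For $A>0$, the curve $A(\theta,v)(A^{-q}t)$ solves (1) for $A^2f(\cdot/A)\in\mathcal F_{\mu,L}$. This scaling multiplies energy by $A^2$ and time by $A^q$. It therefore suffices to estimate $T/E(0)^{q/2}$.

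### A.2 Proof of the upper bound in Theorem 2

Consider an interval of length $\tau\ge1$ on which $\frac12\le E\le1$, and take averages over it. On this interval $\|z\|\lesssim1$ and $\|\theta\|\lesssim\mu^{-1/2}$. By (3), $a\int D_g+d\int D_v\lesssim1$.

**Dissipation.** Almost everywhere,
$$|\dot g\cdot v|\le L\|\dot\theta\|\|v\|\lesssim\|z\|^{1-q}\|v\|\le\sqrt{(D_g+D_v)D_v}.$$
Also $|g\cdot\psi|\le\sqrt{D_gD_v}$. Hence $\frac{d}{dt}(g\cdot v)\le-\frac c2D_g+CD_v$, which gives $\int D_g\lesssim1+\int D_v$. Consequently
$$\varepsilon\langle D_g\rangle\lesssim1/\tau,\qquad d\,\langle\|z\|^{2-q}\rangle\lesssim1/\tau.\tag{4}$$

**A second cross term.** Let $p_i=|v_i|^qv_i/(1+q)$ and $w_i=(|v_i|/r_i)^q$, with $w_i=1$ if $r_i=0$. Put $u_i=(1-w_i)g_i$. Then
$$\dot p_i=-cg_i+cu_i-dw_iv_i.$$
Since $0\le1-w_i\le g_i^2/r_i^2$, we have $|u_i|\le g_i^2/r_i$. Thus $|u_i|^{2-q}\le r_i^{-q}g_i^2$ and $\|u\|^{2-q}\le D_g$. Average $\frac d{dt}(\theta\cdot p)$, then use Jensen's inequality and (4):
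$$
\big|\langle\dot\theta\cdot p\rangle-c\langle\theta\cdot g\rangle\big|
\lesssim\mu^{-1/2}\big(\tau^{-1}+\langle\|u\|\rangle+d\langle\|z\|\rangle\big)
\lesssim\omega:=(\varepsilon\mu^{1-q/2}\tau)^{-1/(2-q)}.\tag{5}
$$
Moreover, $(1+q)\dot\theta\cdot p=\sum_iw_i(bv_i^2-ag_iv_i)$ and $(1-w_i)v_i^2\le g_i^2$. Therefore
$$\tfrac b2\|v\|^2-C\|g\|^2\le(1+q)\,\dot\theta\cdot p\le C\|z\|^2.\tag{6}$$

**Conclusion.** We have $f\le\theta\cdot g$ and $\|g\|^2\le L\,\theta\cdot g$. Together with (5) and (6), these give
$$\tfrac12\le\langle E\rangle\lesssim\omega+\langle\theta\cdot g\rangle\lesssim\omega+\langle\|z\|^2\rangle.$$
So either $\omega\gtrsim1$, or both $\langle\theta\cdot g\rangle\gtrsim1$ and $\langle\|z\|^2\rangle\gtrsim1$. In the second case, (4) and $\theta\cdot g\le\|g\|^2/\mu\lesssim D_g/\mu$ give $\varepsilon\mu\tau\lesssim1$ and $d\tau\lesssim1$. In either case
$$\tau\lesssim\frac1{\varepsilon\mu^{1-q/2}}+\frac1{d+a\mu},$$
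and this also holds when $\tau<1$. By scaling, halving the energy from $2^{-k}\Delta$ takes at most $(2^{-k}\Delta)^{q/2}$ times this bound. Summing over $k\ge0$ finishes the proof. $\square$

### A.3 Construction of slow self-similar solutions

In this subsection, primes denote derivatives in $s$ and averages are taken over a period. For a profile $(G,V)$, the functions $\phi,\psi,D_g,D_v$ are evaluated at $(G,V)$, and $U=b\psi-a\phi$.

**Proposition 2.** *There are $n_0$ and $P,d_0,\mu_0>0$ with the following property. For $b\in[\rho,1]$, $0\le d\le d_0$ and $\mu\le\mu_0$, there are $f\in\mathcal F_{\mu,L}(\mathbb R^{n_0})$, a number $\sigma\asymp\varepsilon\mu$ and $P$-periodic $C^1$ curves $\Theta,G,V$ such that*
$$\Theta'=\sigma\Theta+U,\qquad V'=\sigma V-c\phi-d\psi,\qquad\nabla f(\nu\Theta)=\nu G\quad(\nu\ge0).\tag{7}$$
*Moreover, $\|\Theta\|\asymp f(\Theta)\asymp1/\mu$, $\|\Theta'\|+\|G'\|\lesssim1$, and $\|(G_i,V_i)\|\asymp1$ for every $i$.*

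#### A.3.1 The engine

Call a pair of smooth $P$-periodic scalar functions $(G,V)$ a *loop* if it avoids $(0,0)$ and satisfies $V'=-\kappa\phi(G,V)$.

**Closing a perturbed loop.** Let $(G_\eta,V_\eta)$, $\eta\in[0,1]$, be loops that depend continuously on $\eta$ in $C^1$ and have $V_\eta(0)=1$. For a $P$-periodic $h\in C^1$ and numbers $k,\sigma,d$, solve
$$V'=\sigma V-(\kappa-d)\phi(G,V)-d\psi(G,V),\qquad G=G_\eta+h+k,\quad V(0)=1.$$
Since $\partial_g\phi\ge(1-q)r^{-q}>0$, the variational equation gives $\partial_kV(P)<0$ at $(h,k,\sigma,d)=0$. By the implicit function theorem and compactness of $[0,1]$, each small $(h,\sigma,d)$ determines a unique small $k$ with $V(P)=1$. The resulting periodic pair $(G,V)\in C^1\times C^1$ is continuous in $\eta$ and uniformly Lipschitz in $(h,\sigma,d)$.

**Lemma 1.** *There are $P>0$, an integer $N\ge3$ and a family of loops as above such that:*

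1. *for each $\eta$, the sum $\sum_{j=0}^{N-1}G_\eta(s+jP/N)$ is a positive constant;*
2. *$\langle\psi\rangle>0$ at $\eta=0$, and $-\rho\langle G_\eta\rangle\langle\psi\rangle-\langle G_\eta\phi\rangle>0$ at $\eta=1$.*

*Proof.* For fixed $v$, the map $g\mapsto\phi(g,v)$ is an odd increasing bijection of $\mathbb R$. Hence any smooth periodic $V$ with only simple zeros determines a loop. Along any part of it,
$$\int G\,ds=-\frac1\kappa\int r^qV'\,ds,\qquad\int G\phi\,ds=\frac1\kappa\int|G||V'|\,ds.\tag{8}$$
Let $\chi:[0,1]\to[0,1]$ be smooth and onto, with $\chi'>0$ in the interior and all derivatives zero at the ends. Form $V_\eta$ by concatenating five pieces, each written in its own time variable:

- rise from $1$ to $2$ along $1+\chi(s/2)$, then return along $1+\chi(1-s)$;
- descend to $-R$ along $1-(R+1)\chi(s/\ell_0)$;
- stay at $-R$ for time $\eta\ell$;
- return to $1$ by reversing the descent;
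- stay at $1$ for time $(1-\eta)\ell$.

The period $P=3+2\ell_0+\ell$ does not depend on $\eta$.

In the first piece, each level is crossed twice as fast downward as upward. Thus $|G|$ and $r$ are larger on the way down. By (8), this piece contributes some $I>0$ to $\int G$. Let $J$ be its contribution to $\int G\phi$. The second and fourth pieces cancel in $\int G$, and $G=0$ on the other two. So $\langle G_\eta\rangle=I/P$.

Choose $R\ge1$ with $\rho IR^{1-q}>J+1$. On the second and fourth pieces, $\sup|G|\to0$ as $\ell_0\to\infty$. By (8), we can fix $\ell_0$ so that $\int_0^PG\phi\le J+1$. As $\ell\to\infty$, the mean $\langle\psi\rangle$ tends to $1$ at $\eta=0$ and to $-R^{1-q}$ at $\eta=1$. A large $\ell$ therefore gives property 2.

Finally, let
$$h_\eta(s)=\frac IP-\frac1N\sum_{j=0}^{N-1}G_\eta(s+jP/N).$$
By convergence of Riemann sums, $h_\eta\to0$ in $C^1$ as $N\to\infty$, uniformly in $\eta$. Close the loops with $h=h_\eta$ and $\sigma=d=0$. For large $N$, the new loops have property 1 and retain the strict inequalities of property 2. $\square$

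#### A.3.2 The flywheel

Fix $P$ and $N$ from Lemma 1. The *shifts* of a function are its translates by $jP/N$, for $0\le j<N$.

**Lemma 2.** *For all $K,\iota>0$ there are an integer $M$ and a loop that changes sign under translation by $P/2$, with the following property. The block $(G,V)$ formed by $M$ copies of each shift of this loop satisfies $\|G'\|\le1$, $\langle D_g\rangle\le\iota$, and*
$$\int_s^{\tilde s}(G(u)-G(s))\cdot U(u)\,du\ge K|s-\tilde s|^2\qquad\text{for }|s-\tilde s|\le P/2,\ b\in[\rho,1].$$

*Proof.* For $0<\lambda\le\kappa$, put
$$H(\varphi)=\sin^2\varphi+\frac\lambda\kappa\cos^2\varphi,\qquad\Omega=\frac1P\int_0^{2\pi}H^{q/2}\,d\varphi\asymp1.$$
Let $\varphi'=\Omega H(\varphi)^{-q/2}$ with $\varphi(0)=0$. Then $\varphi$ is odd, $\varphi'\ge\Omega$, and $\varphi(s+P/2)=\varphi(s)+\pi$.

Define $A>0$ by $\sqrt{\kappa\lambda}\,(\kappa\lambda A^2)^{-q/2}=\Omega$, so that $\lambda A^2\asymp\lambda^{1/q}$. Set
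$$x=A\cos\varphi,\qquad G=\lambda x,\qquad V=-A\sqrt{\kappa\lambda}\sin\varphi.$$
Here $r^2=\kappa\lambda A^2H$, and differentiation gives $x'=\psi$ and $V'=-\kappa\phi$. Thus $(G,V)$ is a loop, and
$$U=bx'+\frac a\kappa V',\qquad|x'|\lesssim A,\qquad|V'|\lesssim A\lambda^{(1-q)/2}.$$

Let $|s|_P$ be the distance from $s$ to $P\mathbb Z$. The product formula for a difference of cosines gives
$$|x(s)-x(\tilde s)|\gtrsim A\,|s-\tilde s|_P\,|s+\tilde s|_P.$$
Since $N\ge3$, one of $|s+\tilde s|_P$ and $|s+\tilde s+2P/N|_P$ is bounded below. The vector $\mathbf x$ of shifts therefore satisfies $\|\mathbf x(s)-\mathbf x(\tilde s)\|\gtrsim A|s-\tilde s|$ for $|s-\tilde s|\le P/2$.

For $M=1$ and small $\lambda$, the integral in the statement equals
$$\frac{b\lambda}2\|\mathbf x(s)-\mathbf x(\tilde s)\|^2+O\big(\lambda^{(3-q)/2}A^2|s-\tilde s|^2\big)\gtrsim\lambda A^2|s-\tilde s|^2.$$
So some $M\asymp K/(\lambda A^2)$ gives the required inequality. For this $M$, we have $\|G'\|^2\lesssim K\lambda$ and $D_g\lesssim K\lambda^{(1-q)/2}$. Taking $\lambda$ small completes the proof. $\square$

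#### A.3.3 Proof of Proposition 2

**Step 1: Assembly.** The engine block consists of the $N$ shifts of $(G_\eta,V_\eta)$. Let $C_e$ bound $\|G'\|$ and $\|U-\langle U\rangle\|$ for this block, over all $\eta$ and $b$. Put $\Lambda=C_e+2$. Apply Lemma 2 with
$$K=C_e^2+4\Lambda^2/L+3,$$
and with $\iota$ equal to half the positive quantity at $\eta=1$ in Lemma 1. Concatenate the two blocks. This fixes $n_0=N(M+1)$. Let $\mathbf e$ be the indicator vector of the engine coordinates.

Now take small $(h,\sigma,d)$, where $h\in C^1$ has period $P/N$ and mean zero. Replace the engine loop by its closed perturbation from A.3.1. In the flywheel, keep $V$ and solve the second equation of (7) pointwise for $G$, using $\partial_g\phi>0$. Because $\phi$ and $\psi$ are odd in $(g,v)$, the flywheel still changes sign under translation by $P/2$.

The full profile then solves the second equation of (7) and satisfies
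$$\langle U\rangle=-m\mathbf e,\qquad\mathbf e\cdot G=S+Nh$$
for some numbers $m$ and $S\asymp1$. Let $X$ be the unique periodic solution with mean zero of
$$X'-\sigma X=U-\langle U\rangle,$$
and put $Q=\langle G\cdot X'\rangle$.

The operator $\partial_s-\sigma$ on mean-zero periodic functions has a uniformly bounded inverse $C^0\to C^1$ near $\sigma=0$. So $G,V,X\in C^1$ and $m,Q$ are continuous in $\eta$ and uniformly Lipschitz in $(h,\sigma,d)$.

**Step 2: A fixed point.** For small $\delta>0$, consider the equations
$$Nh'=\delta\,(G\cdot X'-G'\cdot X-2Q),\qquad\sigma=\delta m.\tag{9}$$
The bracket has mean zero. It has period $P/N$, because translation by $P/N$ permutes the coordinates. Taking its mean-zero primitive writes (9) as $(h,\sigma)=\delta\mathcal R(h,\sigma)$, where $\mathcal R$ is uniformly bounded and Lipschitz on a fixed small ball in $C^1\times\mathbb R$. The contraction principle gives a solution of size $O(\delta)$ that is continuous in $\eta$.

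**Step 3: Energy balance.** By the definition of $X$,
$$Q=\langle G\cdot U\rangle+mS+\sigma\langle G\cdot X\rangle.$$
The identity $\langle V\cdot V'\rangle=0$ gives $c\langle G\cdot\psi\rangle=\sigma\langle\|V\|^2\rangle-d\langle D_v\rangle$. Since $\sigma=\delta m$, we obtain
$$Q=m\big(S+O(\delta)\big)-a\langle D_g\rangle-\frac{bd}c\langle D_v\rangle.\tag{10}$$
At $\delta=d=0$ we have $\langle\phi\rangle=0$, so
$$Q=-bN\langle G_\eta\rangle\langle\psi(G_\eta,V_\eta)\rangle-a\langle D_g\rangle.$$
By Lemma 1 and the choice of $\iota$, this is negative at $\eta=0$ and positive at $\eta=1$, uniformly in $b\in[\rho,1]$. The signs persist for small $\delta$ and $d\le d_0$, if $d_0$ is small. Choose $\eta$ with $Q=0$.

The profiles are bounded in $C^1$, $S\asymp1$, and one component of $V(0)$ equals $1$. Hence $\langle D_g\rangle\asymp\langle D_v\rangle\asymp1$. Equation (10) now yields
$$m\asymp a+d,\qquad\sigma\asymp\delta\varepsilon.$$

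**Step 4: Interpolation.** Define
$$\Theta=\mathbf e/\delta+X,\qquad F=\tfrac12\,G\cdot\Theta=\frac S{2\delta}+O(1).$$
The relation $\sigma=\delta m$ gives $\Theta'=\sigma\Theta+U$. Equation (9) with $Q=0$ says that $G'\cdot\Theta=G\cdot\Theta'$. Hence $F'=G\cdot X'=O(1)$.

For $|s-\tilde s|\le P/2$, it follows that
$$
B_0:=F(s)+F(\tilde s)-G(s)\cdot\Theta(\tilde s)=\int_s^{\tilde s}(G(u)-G(s))\cdot X'(u)\,du.
$$
At $\delta=d=0$, the flywheel contributes at least $K|s-\tilde s|^2$ to this integral, and the engine at least $-C_e^2|s-\tilde s|^2$. The perturbation changes $G'$ and $X'$ by $O(\delta+d)$. After decreasing $d_0$ and the bound on $\delta$, we therefore have
$$B_0\ge(4\Lambda^2/L+2)|s-\tilde s|^2,\qquad\|G'\|\le\Lambda.$$

Consider all triples $(\nu\Theta(s),\nu G(s),\nu^2F(s))$ with $\nu\ge0$. For an ordered pair $(\nu,s)$, $(\tilde\nu,\tilde s)$, we may assume $|s-\tilde s|\le P/2$. Put $\xi=|\nu-\tilde\nu|$ and $y=\min\{\nu,\tilde\nu\}|s-\tilde s|$. Direct expansion gives
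$$
B=\nu\tilde\nu B_0+(\tilde\nu-\nu)\big(\tilde\nu F(\tilde s)-\nu F(s)\big)
\ge(4\Lambda^2/L+2)y^2+\xi^2\min F-C\xi y.
$$
The two gradients differ by at most $\Lambda y+C\xi$, and the two positions by at most $Cy+C\xi/\delta$. For small $\delta$, the margin is thus at least
$$(1-C\mu)\,y^2+\Big(\frac S{4\delta}-\frac{C\mu}{\delta^2}\Big)\xi^2.$$
This is nonnegative when $\delta$ is a sufficiently large constant multiple of $\mu$ and $\mu\le\mu_0$. Corollary 1 supplies $f$. The remaining bounds hold because $(G,V)$ is $C^1$-close to a compact family of loops. $\square$

### A.4 Proof of the lower bound in Theorem 2

**The first term, for $d\le d_0$.** With the profiles of Proposition 2, set
$$(\theta,v)=e^{-\sigma s}(\Theta(s),V(s)),\qquad t=\frac{1-e^{-q\sigma s}}{q\sigma},\qquad s\ge0.\tag{11}$$
Since $\phi$ and $\psi$ are homogeneous of degree $1-q$, (7) shows that this curve solves (1). It has
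$$T=\frac1{q\sigma}\asymp\frac1{\varepsilon\mu},\qquad E(0)\asymp\frac1\mu.$$
Hence $T/E(0)^{q/2}\asymp\varepsilon^{-1}\mu^{-(1-q/2)}$.

**The first term, for $d>d_0$.** Here $\varepsilon\asymp1$. Take $f=\mu\theta^2/2$ on $\mathbb R$, and start from rest at $\theta=\sqrt{2/\mu}$, so that $E(0)=1$. Then $|g|\le\sqrt{2\mu}$, and the momentum equation keeps $|v|\le(c/d)\sqrt{2\mu}$. Thus $|\dot\theta|\lesssim\mu^{(1-q)/2}$ and $T\gtrsim\mu^{-(1-q/2)}$.

**The second term.** If $d>\mu^{1-q/2}$, it is dominated by the first. Otherwise use the same scalar example. In the time $s$ defined by $dt=r^q\,ds$, the system is linear, and
$$v(s)=-\frac{c\sqrt{2\mu}}\Omega e^{-\zeta s}\sin\Omega s,\qquad\zeta=\frac{d+a\mu}2,\quad\Omega^2=\mu(ad+bc)-\zeta^2.$$
For small $\mu$ we have $\zeta\le\Omega\asymp\sqrt\mu$. Therefore $T\ge\int_0^\infty|v|^q\,ds\gtrsim1/\zeta$.

In all three examples, no $r_i$ vanishes before $T$. The vector field is locally Lipschitz along the trajectory, so the solution is unique. To increase the dimension, add separate terms $\mu\theta_i^2/2$ with zero initial energy. Those coordinates remain zero by (3). $\square$

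### A.5 Proof of Theorem 3

For $d>d_0$, use the scalar example of A.4. Otherwise let $f_0$ and (11) come from Proposition 2 with $(8\mu,L/8)$ in place of $(\mu,L)$. We take $n_0,d_0,\mu_0$ to suit both uses of that proposition.

We prepend a path from rest and repair its margins with extra quadratic coordinates. Pasechnyuk-Vilensky & Takáč (2026a) use this device for the discrete heavy-ball method.

**A path from rest.** For small $d_0$,
$$\partial_g(c\phi+d\psi)\ge r^{-q}\big(c(1-q)-d\big)>0.$$
So $(g_i,v_i)\mapsto(v_i,\dot v_i)$ is a diffeomorphism of the punctured plane, and a $C^2$ function $v_i$ with simple zeros determines a $C^1$ function $g_i$. Choose $v_i$ on $[0,1]$ so that $v_i(0)=0$, $g_i=1$ near $t=0$, and $(g_i,v_i)(1)=(G_i,V_i)(0)$.

The value of $d$ and the endpoints range over a compact set, with the endpoints away from the origin. A choice for one such datum can be perturbed in $C^2$ to serve nearby ones. We may therefore assume uniformly that $r_i\asymp1$ and $|\dot g_i|\lesssim t$.

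Define $\theta$ and the function values on $[0,1]$ by integrating $\dot\theta=b\psi-a\phi$ and $\dot f=g\cdot\dot\theta$ backward from $\Theta(0)$ and $f_0(\Theta(0))$. For $t\ge1$, follow (11) with a delay of $1$, and then stay at zero. Along this path,
$$\|\dot g\|+\|\dot\theta\|\lesssim\min\{1,a+t\},\qquad\|g\|\lesssim1,\qquad\|\theta\|+|f|\lesssim1/\mu.$$
For $t\le1$ and $\tilde t>t$, the margin in either order is therefore at least
$$-C\min\big\{\mu^{-1},\ (\tilde t-t)^2\min\{1,a+\tilde t\}^2\big\}.\tag{12}$$

**The extra coordinates.** Let $y(t)$ be the position of the scalar HomM solution for $Ly^2/16$, started from rest at $y=1$. On a fixed short interval $[0,t_1]$, we have $-\dot y\asymp a+t$ and $-\dot E\asymp a+d\,t^2$. Energy decay then gives $1-|y(t)|\gtrsim\varepsilon$ for all $t\ge t_1$.

Put $y_A(t)=Ay(A^{-q}t)$, where $A^{-q}\le\varsigma\sqrt\varepsilon$ for a small constant $\varsigma$. On $[0,1]$ we have $1-y_A/A\lesssim\varsigma\varepsilon$, and in particular $y_A\ge3A/4$. Hence, for $t\le1$ and $\tilde t>t$,
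$$y_A(t)-y_A(\tilde t)\gtrsim A\min\big\{\varepsilon,\ (\tilde t-t)(aA^{-q}+\tilde tA^{-2q})\big\}.\tag{13}$$
For $\mu\le L/128$, each appended copy of $y_A$ adds at least $\frac L{64}|y_A(t)-y_A(\tilde t)|^2$ to the margin. Append $M_1$ copies. For a large constant $C_1$, (13) compensates (12) under either of the following choices:

- in general, $A^{-q}=\varsigma\sqrt\varepsilon$ and $M_1=\lceil C_1/(\mu A^2\varepsilon^2)\rceil$;
- if $a\ge\rho$, then $A=C_1\mu^{-1/2}$ and $M_1=1$.

**Interpolation and uniqueness.** For $t\ge1$, the data are sampled from
$$f_1(\theta,\mathbf y)=f_0(\theta)+\tfrac L{16}\|\mathbf y\|^2\in\mathcal F_{8\mu,L/8}.$$
Add all the data of $f_1$ on the open set $\mathcal O$ where $\|\mathbf y\|_\infty<A/2$ and $\theta$ is at distance less than $1$ from the curve (11). Pairs sampled from $f_1$ have nonnegative margins.

For a point with $t\le1$ paired with a point of $\mathcal O$, the original coordinates contribute at least $-C/\mu$. The extra coordinates contribute $\gtrsim M_1A^2$, which dominates for large $C_1$. Corollary 1 now gives $f\in\mathcal F_{\mu,L}$ that equals $f_1$ on $\mathcal O$ and for which our path solves (1) from rest.

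Before time $1+1/(q\sigma)$, an $r_i$ can vanish only for an extra coordinate that has already settled. The position then lies in $\mathcal O$, where the extra coordinates decouple and have zero energy. So the solution is unique up to that time, and $T\gtrsim1/(\varepsilon\mu)$.

The initial value of $f$ is $O(\mu^{-1}+M_1A^2)$. This is $O(\mu^{-1}\varepsilon^{-\max\{2,1/q\}})$ for the first choice. For the second choice it is $O(\mu^{-1})$, and $\varepsilon\asymp1$. Rescaling to initial value $\Delta$ proves the theorem. $\square$

### A.6 Proof of Proposition 1

In the time $s$ defined by $dt=\|z\|^q\,ds$, the shared-norm flow is
$$\theta'=bv-ag,\qquad v'=-cg-dv,\qquad d=\kappa\sqrt\mu.$$
Let $W=E+\zeta\,\theta\cdot v$, where $\zeta$ is a small constant multiple of $\sqrt\mu$. Then $W\asymp E$. Using $\theta\cdot g\ge f+\frac\mu2\|\theta\|^2$ and Young's inequality,
$$
\begin{aligned}
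W'&=-a\|g\|^2-\tfrac{bd}c\|v\|^2+\zeta\big(b\|v\|^2-a\,g\cdot v-c\,\theta\cdot g-d\,\theta\cdot v\big)\\
&\le-\big(\tfrac{bd}c-C\zeta\big)\|v\|^2-c\zeta f\le-\sqrt\mu\,W/C.
\end{aligned}
$$
Since $\|z\|^2\lesssim W$, we obtain $T=\int_0^\infty\|z\|^q\,ds\lesssim E(0)^{q/2}\mu^{-1/2}$.

For separable $f$, HomM is a product of one-dimensional shared-norm flows, each with initial energy at most $E(0)$. The same bound follows. $\square$
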